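\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{insight}{Insight}
\newtheorem{openquestion}{Open Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf Residual Thresholds and Gauge Correction:\\
The Optimal Embedding Dimension of Online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

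\begin{document}
\maketitle
\tableofcontents
\newpage

\begin{abstract}
In online principal component analysis, vectors in $\R^d$ arrive one at a time and each must be replaced at once by a code in $\R^\ell$. Codes are never revised, and a single isometry must decode all of them at the end. How large must $\ell$ be for the squared error to come within a factor $1+\varepsilon$ of offline rank-$k$ PCA? The model was introduced by Boutsidis, Garber, Karnin and Liberty in 2015, and the known bounds are polynomial in $1/\varepsilon$.

We prove that, for randomized encoders and expected error, the optimal dimension is
\[
\Theta\big(k\log(2\min\{1/\varepsilon,\ d/k\})\big).
\]
The dependence on $\varepsilon$ improves exponentially, and there is no dependence on the length, scale or conditioning of the input. In particular, $O(k\log(2d/k))$ coordinates match offline PCA with no loss at all. The encoder combines a \textbf{Threshold Ladder}, which extracts a surplus from the residual, with a \textbf{Gauge Correction}, which follows the dominant subspace while keeping old codes decodable. The lower bound $\Omega(k\log(1/\varepsilon))$ holds even for additive error. Randomness is necessary: deterministic encoders need $k/\varepsilon-1$ coordinates.
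\end{abstract}

\section{Introduction: The Price of Irrevocable Representations}

\subsection{Encoding Before the Subspace Is Known}

A learned representation is often used before learning has finished. Codes are stored, indexed and passed to other learners while data are still arriving. Principal component analysis does not fit this pattern, because the best subspace is known only at the end. Boutsidis, Garber, Karnin and Liberty \cite{BGKL} isolated the difficulty in the following model.

\begin{definition}[Online PCA]
An \textbf{online encoder} of dimension $\ell\le d$ receives $x_1,\dots,x_n\in\R^d$ in order. It outputs $y_i\in\R^\ell$ after seeing $x_i$ and before seeing $x_{i+1}$. Its error and its benchmark are
\[
\err=\min_{\Phi\in\R^{d\times\ell},\ \Phi^T\Phi=I}\ \sum_{i}|x_i-\Phi y_i|^2,
\qquad
\OPT_k=\sum_{j>k}\lambda_j(C),
\]
where $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$ are the eigenvalues of $C=\sum_i x_ix_i^T$, padded with zeros. The input is arbitrary but is fixed independently of the encoder's random choices.
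\end{definition}

An encoder pays for its ignorance of the future by using more than $k$ coordinates. The problem is to determine how many more.

\subsection{The Polynomial Barrier}

The original paper \cite{BGKL} obtains the additive guarantee $\err\le\OPT_k+\varepsilon\tr C$ with $\ell=O(k/\varepsilon^2)$ when $\tr C$ is known. Its algorithm accumulates the part of the data orthogonal to the current axes, and opens a new axis when this residual reaches a threshold in some direction. Karnin and Liberty \cite{KL} developed the same mechanism for spectral-norm error. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam \cite{BLVZ} and Braverman et al.\ \cite{BDM} obtained relative error by sampling. Their dimensions have the form $k\cdot\mathrm{poly}(1/\varepsilon)$ times logarithmic factors in the length and conditioning of the input. If the decoder may be any linear map, a random projection of dimension $O(k/\varepsilon)$ suffices, up to logarithmic terms \cite{Sarlos}.

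To our knowledge, all earlier bounds are polynomial in $1/\varepsilon$, and the optimal dimension has been open for both additive and relative error. Regret minimization for PCA \cite{WK} and consistent low-rank approximation \cite{WZ} are different problems. They ask for a good subspace at each time and do not require one decoder for all times.

\subsection{The Logarithmic Law}

Let $\ell^*(k,d,\varepsilon)$ be the least dimension of a randomized online encoder satisfying $\E\,\err\le(1+\varepsilon)\OPT_k$ on every finite sequence in $\R^d$.

\begin{theorem}[The Optimal Embedding Dimension]\label{thm:main}
For all $1\le k\le d$ and $0\le\varepsilon\le1$, with absolute implied constants and with $1/0=\infty$,
\[
\ell^*(k,d,\varepsilon)=\Theta\big(k\log(2\min\{1/\varepsilon,\ d/k\})\big).
\]
\end{theorem}

\begin{remark}[Scope]
The theorem concerns the number of coordinates. The encoder is explicit and needs no advance information about the input. It is specified by differential equations, however, and we do not analyze its running time. The constant in the upper bound is very large.
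\end{remark}

\subsection{Contributions and Paper Structure}

\begin{itemize}
\item \textbf{Section 2} passes to continuous time and records the properties of the threshold rule of \cite{BGKL,KL}.
\item \textbf{Section 3} proves the \textit{Ladder Theorem}. Logarithmically many threshold rules, merged by one Gaussian sketch, earn a constant fraction of the leading spectral mass of the residual.
\item \textbf{Sections 4 and 5} treat the dominant directions. The \textit{Gauge Correction Theorem} encodes them at a cost that does not grow with their size.
\item \textbf{Section 6} joins the two constructions across scales and proves the upper bound.
\item \textbf{Sections 7 and 8} give the lower bounds and the remaining questions.
\end{itemize}

\section{Foundational Architecture: Streams, Gain and Residual Thresholds}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{(j)}$ for the sum of the $j$ largest singular values. A contraction is a matrix of operator norm at most one. We use the inequalities of Weyl, Ky Fan and von Neumann freely \cite{Bhatia}. All constants in $O(\cdot)$ are absolute.

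\subsection{The Gain of a Code}

A \textbf{stream} is a bounded, piecewise continuous, vector-valued function on $[0,T]$. For streams $x,y$ put
\[
M(x,y)=\int_0^Txy^T\,dt,\qquad \|x\|_2^2=\tr M(x,x),\qquad \|x\|_{\op}^2=\|M(x,x)\|,
\]
and $\langle x,y\rangle=\tr M(x,y)$ when the dimensions agree. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
M(x,y)^TM(x,y)\preceq\|x\|_{\op}^2\,M(y,y).
\end{equation}
In particular $\|M(x,y)\|\le\|x\|_\op\|y\|_\op$ and $\|M(x,y)\|_F\le\|x\|_\op\|y\|_2$. A code stream $y$ is \textbf{causal} if $y(t)$ depends only on $x|_{[0,t]}$ and on internal randomness.

\begin{definition}[Gain]
The \textbf{gain} of a code $y$ for the data $x$ under a contraction $\Phi$ is
\[
\G(\Phi;x,y)=2\langle\Phi^Tx,y\rangle-\|y\|_2^2=\|\Phi^Tx\|_2^2-\|y-\Phi^Tx\|_2^2 .
\]
\end{definition}

\begin{lemma}[Reduction to Continuous Time]\label{lem:cont}
Put $x(t)=x_i$ on $[i-1,i)$. If $y$ is a causal code in $\R^\ell$, $\ell\le d$, then $y_i=\int_{i-1}^iy\,dt$ defines an online encoder, and $\err\le\tr C-\G(\Phi;x,y)$ for every contraction $\Phi$.
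\end{lemma}

\begin{proof}
Expanding the square in the definition of the error gives, for any encoder,
\begin{equation}\label{eq:err}
\err=\tr C+\sum_i|y_i|^2-2\Big\|\sum_ix_iy_i^T\Big\|_* .
\end{equation}
Here $\sum_ix_iy_i^T=M(x,y)$, whose nuclear norm is at least $\langle\Phi^Tx,y\rangle$. Jensen's inequality gives $\sum_i|y_i|^2\le\|y\|_2^2$.
\end{proof}

\subsection{The Birth of an Axis}

The next definition is a continuous-time form of the rule in \cite{BGKL,KL}.

\begin{definition}[The Threshold Rule]
Fix $\theta>0$ and a possibly empty orthonormal set of initial axes. Let $r(t)$ be a stream that is at all times orthogonal to the current axes, and put $R(t)=\int_0^trr^T$. Whenever $R(t)$ has a unit eigenvector $w$ of eigenvalue $\theta$ orthogonal to the current axes, append $w$ to the axes. We call this a \textbf{birth}.
\end{definition}

\begin{lemma}[Spectral Control of the Residual]\label{lem:thr}
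At all times $R\preceq\theta I$. Moreover $Rw=0$ for initial axes and $Rw=\theta w$ for axes that have been born.
\end{lemma}

\begin{proof}
Once $w$ is an axis, $r\perp w$, so $Rw$ is constant. The orthogonal complement of the axes is therefore invariant under $R$. The eigenvalues on this complement move continuously, and an eigenvector is removed from it as soon as its eigenvalue reaches $\theta$. There are at most $d$ births.
\end{proof}

For a stream $x$, run the rule with no initial axes and with $r=(I-P(t))x$, where $P(t)$ projects onto the current axes. We call $x^{[\theta]}(t)=P(t)x(t)$ the \textbf{threshold code} of $x$. For $C\succeq0$ put $\Ex_C(\theta)=\sum_j(\lambda_j(C)-\theta)_+$.

\begin{corollary}[Cost and Return of a Threshold Code]\label{cor:thr}
Let $C=M(x,x)$. Then $\|x-x^{[\theta]}\|_\op^2\le\theta$ and $\|x^{[\theta]}\|_2^2\le\Ex_C(\theta)$. For every orthogonal projection $\Pi$,
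\[
2\langle\Pi x,x^{[\theta]}\rangle\ge\tr(\Pi C)-\theta\rank\Pi .
\]
\end{corollary}

\begin{proof}
The first claim is Lemma \ref{lem:thr}. With $P=P(T)$ we have $|Px|^2=|x^{[\theta]}|^2+|Pr|^2$. Hence $\|x^{[\theta]}\|_2^2=\tr(PC)-\theta\rank P\le\Ex_C(\theta)$. For the last claim, expand $\|\Pi(x-x^{[\theta]})\|_2^2\le\theta\rank\Pi$.
\end{proof}

\section{The Threshold Ladder: A Surplus from the Residual}

Section 2 bounds the cost and the return of a threshold code, but the code may occupy up to $d$ coordinates. We now combine $L$ such codes and compress them into a prescribed number $m$ of coordinates.

\subsection{Nuclear Norms under a Gaussian Sketch}

Let $G$ have $m$ rows and independent $N(0,1/m)$ entries. We use two standard facts.
\begin{enumerate}
\item Gordon's inequality \cite[Section 10]{HMT}: $\E\|GY\|\le\|Y\|+\|Y\|_F/\sqrt m$ for each fixed matrix $Y$.
\item If $Z$ is a seminorm of a standard Gaussian vector, then $\E Z^2\le3(\E Z)^2$. Indeed, if $\kappa$ is its Lipschitz constant, the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,Z\le\kappa^2$. Comparison with an extremal linear functional gives $\E Z\ge\kappa\sqrt{2/\pi}$.
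\end{enumerate}

\begin{lemma}[Sketched Nuclear Norm]\label{lem:sketch}
If $\|B_0\|\le1$ and $\|B_0\|_F^2\le m$, then $\E\|BG^T\|_*\ge\frac14\langle B_0,B\rangle$ for every matrix $B$ of the same shape.
\end{lemma}

\begin{proof}
By rotation invariance, take $B$ diagonal with entries $b_1\ge b_2\ge\dots\ge0$. Von Neumann's inequality gives $\langle B_0,B\rangle\le h_1+h_2$, where
\[
h_1=\sum_{i\le m}b_i,\qquad h_2=\Big(m\sum_{i>m}b_i^2\Big)^{1/2}.
\]
For any diagonal $B'$ with entries $\beta_i$, the singular values $\varsigma_j$ of $B'G^T$ satisfy
\[
\E\sum\varsigma_j^2=\sum\beta_i^2,\qquad
\E\sum\varsigma_j^4=\Big(1+\frac1m\Big)\sum\beta_i^4+\frac1m\Big(\sum\beta_i^2\Big)^2 .
\]
H\"older's inequality then gives
\begin{equation}\label{eq:holder}
\E\|B'G^T\|_*\ge\frac{(\sum\beta_i^2)^{3/2}}{\big(2\sum\beta_i^4+(\sum\beta_i^2)^2/m\big)^{1/2}} .
\end{equation}
Deleting rows of $BG^T$ does not increase its nuclear norm, so we may treat the head and the tail separately.

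Let $q\le m$ be the number of terms in $h_1$, and let $G_0$ consist of the first $q$ columns of $G$. By rotation invariance $\E(G_0^TG_0)^{1/2}$ is a multiple of the identity. By \eqref{eq:holder} with $q$ unit entries, the multiple is at least $1/\sqrt3$. Thus
\[
\E\|BG^T\|_*\ge\E\tr\big(\diag(b_1,\dots,b_q)(G_0^TG_0)^{1/2}\big)\ge h_1/\sqrt3 .
\]
If $h_2>h_1$, then $b_{m+1}\le h_2/m$, so $\sum_{i>m}b_i^4\le(\sum_{i>m}b_i^2)^2/m$. Applying \eqref{eq:holder} to the tail gives $\E\|BG^T\|_*\ge h_2/\sqrt3$. In both cases the expectation is at least $(h_1+h_2)/(2\sqrt3)$.
\end{proof}

\subsection{The Ladder Theorem}

\begin{definition}[The Ladder Code]
Let $r$ be a deterministic stream with $\|r\|_\op^2\le\theta$, and put $R(t)=\int_0^trr^T$. Fix integers $L,m\ge1$ and a step $s>0$ with $Ls\le\theta$. Set
\[
p_j=2^{j-L-1}\quad(1\le j\le L),\qquad W(t)=\sum_{j=1}^Lp_j\,\Ex_{R(t)}(js).
\]
Let $t_*$ be the first time at which $W=ms$, or $T$ if there is none. Let $\bar r$ be the stacked stream $(\sqrt{p_j}\,r^{[js]})_{j\le L}$ before $t_*$, and zero afterwards. The \textbf{ladder code} is
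\[
\rho(t)=\alpha\,G\,\bar r(t)\in\R^m,\qquad \alpha=1/64,
\]
switched off permanently if $\|\int_0^t\rho\rho^T\|$ reaches $\theta$.
\end{definition}

\begin{theorem}[The Ladder Theorem]\label{thm:ladder}
The ladder code is causal, $\|\rho\|_\op^2\le\theta$, and $\E\|\rho\|_2^2\le ms$. With $R=R(T)$ and $c_0=2^{-12}$,
\[
\E\big[\,2\|M(r,\rho)\|_*-2\|\rho\|_2^2\,\big]\ \ge\ c_0\min\{ms,\ \Ex_R(Ls)\}-2^{-L}\tr R .
\]
\end{theorem}

\begin{proof}
Write $W=W(t_*)\le ms$ and $\Ex=\Ex_{R(t_*)}$. Corollary \ref{cor:thr} and $\sum p_j\le1$ give $\|\bar r\|_2^2\le W$ and $\|\bar r\|_\op\le2\sqrt\theta$. In particular $\E\|\rho\|_2^2\le\alpha^2W$.

Let $\Pi_j$ project onto the eigenvectors of $R(t_*)$ with eigenvalue above $(j+1)s$. Then $\rank\Pi_j\le\Ex(js)/s$. Hence the block row $B_0=[\sqrt{p_1}\Pi_1,\dots,\sqrt{p_L}\Pi_L]$ satisfies $\|B_0\|\le1$ and $\|B_0\|_F^2\le W/s\le m$. Put $B=M(r,\bar r)$. Applying Corollary \ref{cor:thr} on $[0,t_*]$ and using $p_{j+1}=2p_j$, we get
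\[
\langle B_0,B\rangle\ge\frac12\sum_{j=1}^Lp_j\,\Ex((j+1)s)\ge\frac14\big(W-p_1\Ex(s)\big)\ge\frac14\big(W-2^{-L}\tr R\big).
\]
By Lemma \ref{lem:sketch}, $Z=\|BG^T\|_*$ satisfies $\E Z\ge(W-2^{-L}\tr R)/16$.

Gordon's inequality gives $\E\|G\bar r\|_\op\le2\sqrt\theta+\sqrt s\le3\sqrt\theta$. By Markov's inequality, the code is switched off with probability at most $3\alpha$. That event contributes at most $(3\alpha\,\E Z^2)^{1/2}\le\frac38\E Z$ to $\E Z$. Outside it, $\|M(r,\rho)\|_*=\alpha Z$. The left side of the claimed inequality is therefore at least
\[
\alpha\,\E Z-2\alpha^2W\ge2^{-11}W-2^{-L}\tr R .
\]
Finally, either $W=ms$, or $t_*=T$ and $W\ge p_L\Ex_R(Ls)=\Ex_R(Ls)/2$.
\end{proof}

\begin{insight}[Where the Logarithm Comes From]
The return on rung $j$ pays for rung $j+1$, which has twice the weight. Only the lowest rung is unpaid, and its weight is $2^{-L}$. The weights resemble the exponential hedging of randomized ski rental \cite{KMMO}. The gain from the ladder will be an actual surplus, which we use to cover the losses on the top $k$ directions.
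\end{insight}

\section{The Expanding Predictor and Its Dimension Bound}

The ladder of Section 3 requires an input of bounded operator norm. We obtain one by subtracting a low-rank prediction from the data. The prediction uses recursive least squares \cite{BDE}, as in subspace tracking \cite{Yang}, and its rank grows by the threshold rule.

\subsection{Definition and Conservation Identity}

\begin{definition}[The Expanding Predictor]
Fix $\theta>0$, $\sigma=400\,\theta$, and $U_0\in\R^{d\times k}$ with orthonormal columns. Start with $U=F=U_0$ and $H=\sigma I$. Given the data $x(t)$, put
\[
z=(U^TF)^{-1}U^Tx,\qquad r=x-Fz,\qquad g=H^{-1}z,\qquad \dot F=rg^T,\qquad \dot H=zz^T .
\]
Since $U^Tr=0$, the threshold rule at level $\theta$ applies to $r$, with the columns of $U$ as axes. At the birth of $w$, replace $(U,F,H)$ by $([U,w],\ [F,w],\ \diag(H,\sigma))$.
\end{definition}

The matrix $U^TF$ is constant between births, and each birth keeps it lower triangular with unit diagonal. Thus $z$ is well defined, the equation for $F$ is linear, and the process exists on $[0,T]$.

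Let $N$ be the final number of axes. For the analysis we may \textbf{pad} the process: before an axis is born, its coordinates in $z$ and $g$ are zero, its diagonal entry in $H$ is $\sigma$, and its column in $F$ is the axis itself. The padded process obeys the same differential equations, has no jumps, and starts at $F(0)=U(T)$. Since $\frac{d}{dt}H^{-1}=-gg^T$,
\begin{equation}\label{eq:g}
\int_t^Tgg^T\preceq H(t)^{-1},\qquad \|g\|_2^2\le N/\sigma .
\end{equation}
Together with \eqref{eq:cs} and Lemma \ref{lem:thr}, this gives $\|F-U\|\le\sqrt{\theta/\sigma}=1/20$ at all times.

\begin{lemma}[The Conservation Identity]\label{lem:cons}
Let $C=M(x,x)$, $R=M(r,r)$ and $A=FHF^T$, with $U,F,H$ evaluated at $T$. Then
\begin{equation}\label{eq:cons}
C+\sigma UU^T=A+R,\qquad R\preceq\theta I .
\end{equation}
If $P_F$ projects onto the range of $F(T)$, then $\|(I-P_F)x\|_\op^2\le\theta$.
\end{lemma}

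\begin{proof}
For the padded process,
\[
\frac d{dt}(FHF^T)=r(Fz)^T+(Fz)(Fz)^T+(Fz)r^T=xx^T-rr^T .
\]
Integration gives \eqref{eq:cons}. The last claim follows from $C\preceq A+R$ and $(I-P_F)A=0$.
\end{proof}

\subsection{Counting the Axes}

\begin{lemma}[The Dimension Bound]\label{lem:count}
If $C$ has $n_0$ eigenvalues above $\theta/2$, then $N\le81(n_0+k)$.
\end{lemma}

\begin{proof}
Put $n_1=n_0+k$ and assume $N>n_1$. The matrix $\Lambda=U^TF$ has determinant one and norm at most $21/20$. By \eqref{eq:cons} and Lemma \ref{lem:thr},
\[
\Lambda H\Lambda^T=U^TCU+(\sigma-\theta)I+\theta\diag(I_k,0).
\]
For $i>n_1$, Weyl's inequality gives
\[
\lambda_i(\Lambda H\Lambda^T)\le\sigma-\theta/2\le(1-\tfrac1{800})\lambda_i(H).
\]
For $i\le n_1$ we have $\lambda_i(\Lambda H\Lambda^T)\le(21/20)^2\lambda_i(H)$. Multiply these inequalities and use $\det(\Lambda H\Lambda^T)=\det H$. Taking logarithms gives $(N-n_1)/800\le n_1/10$.
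\end{proof}

\section{Gauge Correction: From Prediction to Isometric Decoding}

Section 4 represents the dominant part of the data by the coordinates $z$ and the frame $F$. This is not yet an admissible encoding, because $F$ is not an isometry. We therefore maintain a frame $E$ in code space whose Gram matrix follows that of $F$. This requirement determines $E$ only up to a rotation of code space, which is the \textbf{gauge}. It must be chosen so that earlier codes remain decodable.

\subsection{The Corrected Code}

Write $\Ly(\Sigma)=H^{-1}\Sigma+\Sigma H^{-1}$ for symmetric $\Sigma$. This is the Lyapunov operator familiar from Bures--Wasserstein geometry \cite{BJL}. Its inverse is
\[
\Ly^{-1}(\Delta)=\int_0^\infty e^{-\tau H^{-1}}\Delta\,e^{-\tau H^{-1}}\,d\tau .
\]
In particular $\Ly^{-1}$ preserves the semidefinite order, and $\Ly^{-1}(H^{-1})=I/2$.

\begin{definition}[The Gauge-Corrected Code]
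Run the expanding predictor, and let $\rho$ be a causal stream in $\R^m$ with $\|\rho\|_\op^2\le\theta$. Start with $J=I_k$ and $V=0\in\R^{m\times k}$. Put
\[
\Gamma=F^TF-V^TV,\qquad \Sigma=\Ly^{-1}(J^TJ-\Gamma),\qquad u=-J^{-T}\Sigma g,
\]
\[
\dot V=\rho g^T,\qquad \dot J=ug^T+J\varphi(J^TJ)H^{-1},\qquad
\varphi(\lambda)=\frac{(1/2-\lambda)_+}{\lambda-1/4}\quad(\lambda>1/4).
\]
At a birth, replace $J$ by $\diag(J,1)$ and append a zero column to $V$. The \textbf{gauge-corrected code} is
\[
y=(Jz+u,\ Vz+\rho),
\]
where the first block is padded with zeros for axes not yet born.
\end{definition}

The feedback $u$ drives $J^TJ+V^TV$ towards $F^TF$. The barrier $\varphi$ keeps $J$ invertible.

\subsection{The Energy Estimate}

\begin{lemma}[Bounded Correction Energy]\label{lem:energy}
The process exists on $[0,T]$, satisfies $J^TJ\succ I/4$, and obeys
\[
\|u\|_2^2+\int_0^T\tr\varphi(J^TJ)\,dt=O(N\theta).
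\]
Moreover, there is a square matrix $J_*$ with $J_*^TJ_*=\Gamma(T)$ and
\[
\|(J(T)-J_*)H(T)^{1/2}\|_F^2=O(N\theta).
\]
\end{lemma}

\begin{proof}
In this proof the matrices are not padded.

\paragraph{Step 1: A target defined in hindsight.}
Put
\[
\bF=\begin{pmatrix}F\\V\end{pmatrix},\qquad \br=\begin{pmatrix}r\\\rho\end{pmatrix},\qquad \eta=\diag(I_d,-I_m).
\]
Then $\dot\bF=\br g^T$, $\Gamma=\bF^T\eta\bF$ and $\|\br\|_\op^2\le2\theta$. None of these objects depends on $J$. By \eqref{eq:cs} and \eqref{eq:g} we have $\|V\|\le1/20$. Hence $\Gamma\succeq0.9I$ and $\|\bF\|^2\le1.11$. Define
\[
\Omega=\eta\,\bF(T)\,\Gamma(T)^{-1}\bF(T)^T\eta,\qquad \tilde\Gamma(t)=\bF(t)^T\Omega\,\bF(t).
\]
The fixed matrix $\Omega$ has rank $N$ and norm at most $2$, and $(\eta-\Omega)\bF(T)=0$.

Let $D=\int_t^T\br g^T$, restricted to the columns that exist at time $t$. Then $\bF(t)+D$ consists of columns of $\bF(T)$, so $\Gamma-\tilde\Gamma=D^T(\eta-\Omega)D$. By \eqref{eq:cs} and \eqref{eq:g}, $D^TD\preceq2\theta H(t)^{-1}$. Consequently
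\[
-6\theta H^{-1}\preceq\Gamma-\tilde\Gamma\preceq6\theta H^{-1},\qquad \tfrac34I\preceq\tilde\Gamma\preceq2I .
\]
Put $\tilde\Delta=J^TJ-\tilde\Gamma$ and $\tilde\Sigma=\Ly^{-1}(\tilde\Delta)$. Since $\Ly^{-1}$ preserves order,
\begin{equation}\label{eq:sig}
\|\tilde\Sigma-\Sigma\|\le3\theta .
\end{equation}

\paragraph{Step 2: Dissipation.}
Work on an interval on which the solution exists with $J^TJ\succ I/4$. Define
\[
Q=\langle\tilde\Delta,\tilde\Sigma\rangle
=\max_{\Sigma'=\Sigma'^T}\big\{2\langle\tilde\Delta,\Sigma'\rangle-2\tr(\Sigma'H^{-1}\Sigma')\big\}
=\sum_{i,j}\frac{h_ih_j}{h_i+h_j}\,\tilde\Delta_{ij}^2 .
\]
The last expression is written in an eigenbasis of $H$, with eigenvalues $h_i\ge\sigma$. Put $\psi=J^TJ\varphi(J^TJ)\succeq0$ and $f=(\tilde\Sigma-\Sigma)g-\bF^T\Omega\br$. Since $J^Tu=-\Sigma g$, between births we have
\[
\frac{d}{dt}\tilde\Delta=(f-\tilde\Sigma g)g^T+g(f-\tilde\Sigma g)^T+\Ly(\psi).
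\]
Differentiating the variational formula for $Q$ at its maximizer $\tilde\Sigma$ gives
\[
\dot Q=2\Big\langle\frac d{dt}\tilde\Delta,\tilde\Sigma\Big\rangle+2|\tilde\Sigma g|^2
=-2|\tilde\Sigma g|^2+4\langle\tilde\Sigma g,f\rangle+2\langle\tilde\Delta,\psi\rangle .
\]
On the range of $\psi$ we have $J^TJ\preceq I/2$, while $\tilde\Gamma\succeq3I/4$. Thus $\langle\tilde\Delta,\psi\rangle\le-\frac14\tr\psi$, and
\begin{equation}\label{eq:diss}
\dot Q\le-|\tilde\Sigma g|^2-\tfrac12\tr\psi+4|f|^2 .
\end{equation}
We have $\|\Omega\br\|_2^2\le2\theta\|\Omega\|_F^2\le8N\theta$. With \eqref{eq:g} and \eqref{eq:sig}, this gives $\|f\|_2^2=O(N\theta)$.

Initially $Q\le k\sigma$. At a birth, the old block of $\tilde\Delta$ is unchanged. Its new column has norm at most $3$ and carries weights at most $\sigma$. So $Q$ increases by at most $18\sigma$. Integrating \eqref{eq:diss} now gives
\begin{equation}\label{eq:Q}
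Q(t)+\int_0^t\big(|\tilde\Sigma g|^2+\tr\psi\big)=O(N\theta).
\end{equation}
The claimed energy bound follows from $|u|\le2|\tilde\Sigma g|+6\theta|g|$ and $\tr\varphi(J^TJ)\le4\tr\psi$.

\paragraph{Step 3: Existence.}
The equation for $J$ is locally Lipschitz on $\{J^TJ\succ I/4\}$, and births preserve this set. Since $\|\tilde\Delta\|_F^2\le2Q/\sigma$, estimate \eqref{eq:Q} bounds $J$, and hence $\Sigma$. The streams $g$ and $H$ are bounded. Therefore $\lambda=\lambda_{\min}(J^TJ)$ satisfies, almost everywhere,
\[
\dot\lambda\ge-c+2\lambda\varphi(\lambda)/\|H(T)\|
\]
for some finite $c$ depending on the input. The right side is positive near $\lambda=1/4$. The solution thus stays in a compact subset of the domain and extends to $T$.

\paragraph{Step 4: The endpoint.}
Freeze $H,\Gamma,\Sigma$ at time $T$. There $\tilde\Gamma=\Gamma$, so $Q(T)=2\tr(\Sigma H^{-1}\Sigma)$. Solve
\[
\frac{dJ_\tau}{d\tau}=-J_\tau^{-T}\Sigma H^{-1},\qquad J_0=J(T).
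\]
Along the solution $J_\tau^TJ_\tau=(1-\tau)J_0^TJ_0+\tau\Gamma\succeq I/4$, so it exists for $0\le\tau\le1$. The matrix $J_*=J_1$ satisfies $J_*^TJ_*=\Gamma$ and
\[
\|(J_0-J_*)H^{1/2}\|_F^2\le4\tr(\Sigma H^{-1}\Sigma)=2Q(T). \qedhere
\]
\end{proof}

\subsection{The Gauge Correction Theorem}

\begin{theorem}[Gauge Correction]\label{thm:gauge}
For the gauge-corrected code there are a partial isometry $\Phi_0$ with $\Phi_0\Phi_0^T=P_F$ and a contraction $\Phi$ with $P_F\Phi=\Phi_0$ such that
\begin{align}
\|y-\Phi_0^Tx\|_2^2&\le\|\rho\|_2^2+O(N\theta),\label{eq:close}\\
\G(\Phi;x,y)&\ge\tr A+2\|M(r,\rho)\|_*-\|\rho\|_2^2-O(N\theta).\label{eq:gain}
\end{align}
\end{theorem}

\begin{proof}
Use the padded process, padding $J$ by the identity and $V,u$ by zeros. Put
\[
E=\begin{pmatrix}J\\V\end{pmatrix},\qquad e=\begin{pmatrix}u\\\rho\end{pmatrix},\qquad
\Xi=\begin{pmatrix}J\varphi(J^TJ)\\0\end{pmatrix}.
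\]
Then $y=Ez+e$ and $\dot E=eg^T+\Xi H^{-1}$. As in Lemma \ref{lem:cons},
\[
\frac d{dt}(FHE^T)=xy^T-re^T+F\Xi^T,\qquad
\frac d{dt}\tr(EHE^T)=|y|^2-|e|^2+2\tr\psi .
\]
We integrate these identities. The initial value of $FHE^T$ has nuclear norm $N\sigma$. Since $J$ is a contraction on the range of $\varphi(J^TJ)$, we have $\|F\Xi^T\|_*\le2\tr\varphi(J^TJ)$. By \eqref{eq:cs}, $\|M(r,u)\|_*\le\sqrt{N\theta}\,\|u\|_2$. Put $B=[\,0,\ M(r,\rho)\,]$, so that $\|B\|\le\theta$. With all matrices now evaluated at $T$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:M}
\|M(x,y)-FHE^T-B\|_*=O(N\theta),\qquad
\|y\|_2^2\le\tr(EHE^T)+\|\rho\|_2^2+O(N\theta).
\end{equation}

Let $E_*$ be $E$ with $J$ replaced by $J_*$. Then $E_*^TE_*=F^TF$. Hence $\Phi_0=F(F^TF)^{-1}E_*^T$ is a partial isometry of rank $N$, with $\Phi_0\Phi_0^T=P_F$ and $\Phi_0^TF=E_*$. It follows that
\begin{equation}\label{eq:square}
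2\langle\Phi_0,FHE^T\rangle-\tr(EHE^T)=\tr A-\|(E-E_*)H^{1/2}\|_F^2\ge\tr A-O(N\theta).
\end{equation}
Since $|\langle\Phi_0,B\rangle|\le N\theta$, we obtain $\G(\Phi_0;x,y)\ge\tr A-\|\rho\|_2^2-O(N\theta)$. By \eqref{eq:cons}, $\|\Phi_0^Tx\|_2^2\le\tr A+N\theta$. Subtracting proves \eqref{eq:close}.

Choose a contraction $\Psi$ with $\langle\Psi,B\rangle=\|B\|_*$, and put
\[
\Phi=\Phi_0+(I-P_F)\Psi(I-\Phi_0^T\Phi_0).
\]
The two summands have orthogonal ranges and orthogonal row spaces, so $\Phi$ is a contraction. The second summand is orthogonal to $FHE^T$. Also $\|\Phi-\Psi\|_*\le3N$, which gives $\langle\Phi,B\rangle\ge\|B\|_*-3N\theta$. Now \eqref{eq:gain} follows from \eqref{eq:M} and \eqref{eq:square}.
\end{proof}

\begin{insight}[A Fixed Price per Axis]
The loss in Theorem \ref{thm:gauge} is $O(\theta)$ per axis, however much mass that axis later carries. The reason is in Step 1 of Lemma \ref{lem:energy}. Measured against the final frame, the disturbance is the residual seen through one fixed matrix of rank $N$, and the threshold rule bounds its energy by $O(N\theta)$.
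\end{insight}

\section{Transitions Between Scales: The Complete Encoder}

Sections 3--5 work at a fixed threshold. The correct threshold depends on the input and grows with time. We therefore restart the construction at geometrically spaced scales, reusing the same coordinates. The scales have a random offset, as in randomized doubling \cite{CK}.

\subsection{Phases and Their Alignment}

Fix an integer $L\ge1$ and an integer $b\ge8$, to be chosen as an absolute constant. Until that choice is made, the constants in $O(\cdot)$ do not depend on $b$. Put
\[
K=400bk,\qquad m=bKL,\qquad \ell=K+m,\qquad
C(t)=\int_0^txx^T,\qquad S(t)=\sum_{k<j\le K}\lambda_j(C(t)).
\]
The function $S$ is continuous and nondecreasing. Draw $\xi$ uniformly from $[0,1)$, and define the levels $a_p=b^{p+\xi}$ for $p\in\mathbb Z$.

While the input vectors have rank at most $k$, output their coordinates in an orthonormal basis built by Gram--Schmidt. If the rank never exceeds $k$, the error is zero. Otherwise, let $x_i$ be the vector that raises the rank to $k+1$. On seeing it the encoder knows $S(i)>0$. Let $p_0$ be the largest index with $a_{p_0}\le S(i)$. Continue the exact encoding until $S(t)$ reaches $a_{p_0}$. For $p\ge p_0$, \textbf{phase} $p$ begins at the first time $t_p$ with $S(t_p)=a_p$.

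\begin{definition}[The Encoder in Phase $p$]
Put $a=a_p$, $\theta=a/k$ and $s=a/(KL)$. Let $U_0$ hold $k$ leading eigenvectors of $C(t_p)$.
\begin{enumerate}
\item \textbf{Truncate the past.} Let $x'=U_0U_0^Tx$ before $t_p$, and $x'=x$ afterwards.
\item \textbf{Simulate from time zero.} Run the expanding predictor on $x'$ with initial axes $U_0$. Feed its residual $r$ to the ladder, using a fresh Gaussian matrix. Let $y'\in\R^K\oplus\R^m$ be the resulting gauge-corrected code.
\item \textbf{Align with the codes already issued.} Choose $O\in\R^{\ell\times k}$ with $O^TO=I$ minimizing
\[
\D_p=\int_0^{t_p}|y-OU_0^Tx|^2\,dt .
\]
Complete it to an orthogonal matrix $[O,O_\perp]$. Draw a fresh uniform sign $\chi$, and put $\tilde O=[O,\chi O_\perp]$. Output $y=\tilde Oy'$ during the phase.
\end{enumerate}
\end{definition}

We record some facts about one phase. All streams are considered up to the end of that phase, so $S\le ba$. Given $\xi$, the streams $x'$ and $r$ are deterministic. Also $Ls=a/K\le\theta$ and $ms=ba$. Thus Theorem \ref{thm:ladder} applies conditionally on $\xi$.

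Put $x''=x-x'$, $C'=M(x',x')$ and $C''=M(x'',x'')$. Since $U_0$ consists of eigenvectors of $C(t_p)$,
\begin{equation}\label{eq:old}
C=C'+C'',\qquad \|C''\|_{(K-k)}=a,\qquad \|C''\|_{(K)}\le2a .
\end{equation}
We have $\lambda_K(C)\le ba/(K-k)\le\theta/2$ and $C'\preceq C$. Lemma \ref{lem:count} therefore gives
\begin{equation}\label{eq:N}
N\le81\Big(2k+\#\{k<j\le K:\ \lambda_j(C)>\theta/2\}\Big)\le81(2k+2bk)\le K-k .
\end{equation}
So the first block of $y'$ does fit into $K$ coordinates, and $N\theta=O(ba)$.

Before $t_p$ the simulation has $r=0$, $\rho=0$, $u=0$ and $J=I$. Hence $y'=(U_0^Tx,0)$ there. Consequently
\begin{equation}\label{eq:zeta}
y=\tilde Oy'+\zeta,\qquad \|\zeta\|_2^2=\D_p,\qquad M(x'',y')=0,
\end{equation}
where $\zeta$ vanishes after $t_p$ and does not depend on $\chi$.

\subsection{The Cost of a Transition}

\begin{lemma}[Bounded Misalignment]\label{lem:align}
For every phase that occurs, $\E[\D_p\mid\xi]=O(a_p)$.
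\end{lemma}

\begin{proof}
The initial encoding is exact and has rank $k+1$, so $\D_{p_0}\le a_{p_0}$. Now consider a completed phase $p$, on the interval $[0,t_{p+1}]$. Let $P'$ project onto the $k$ leading eigenvectors chosen at $t_{p+1}$. Then
\[
\|P_Fx-P'x\|_2^2=\|P_F(I-P')x\|_2^2+\|(I-P_F)P'x\|_2^2\le ba+2a .
\]
Indeed, the first term is at most $S(t_{p+1})=ba$ because $N\le K-k$. The second is the trace of a positive semidefinite matrix of rank at most $k$ dominated by $(I-P_F)C(I-P_F)$. By Lemma \ref{lem:cons} and \eqref{eq:old}, it is at most $k\theta+a=2a$.

Extend $\Phi_0^T$ from the range of $P_F$ to an isometry $\Theta$ from $\mathrm{range}\,P_F+\mathrm{range}\,P'$ into $\R^\ell$. This is possible because $N+k\le\ell$. By \eqref{eq:zeta},
\[
y-\tilde O\Theta P'x=\zeta+\tilde O(y'-\Phi_0^Tx')-\tilde O\Phi_0^Tx''+\tilde O\Theta(P_Fx-P'x).
\]
The squared norm of the left side is at least $\D_{p+1}$. Using \eqref{eq:close} and $\|\Phi_0^Tx''\|_2^2\le a$, we get
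\[
\D_{p+1}\le4\big(\D_p+\|\rho\|_2^2+O(N\theta)+ba+3a\big).
\]
Since $\E[\|\rho\|_2^2\mid\xi]\le ba=a_{p+1}$, this yields $\E[\D_{p+1}\mid\xi]\le4\E[\D_p\mid\xi]+O(a_{p+1})$. The claim follows by induction, because $b\ge8$.
\end{proof}

\begin{lemma}[Gain in the Last Phase]\label{lem:last}
Let $a,\theta,N$ refer to the last phase, and put $S=S(T)$. Then
\[
\E[\err\mid\xi]\le(1+2^{-L})\OPT_k-c_0S+O(a+N\theta).
\]
\end{lemma}

\begin{proof}
Take $\Phi$ from Theorem \ref{thm:gauge}, applied to $x'$ and $y'$. It does not depend on $\chi$. Expanding with \eqref{eq:zeta} gives
\begin{equation}\label{eq:expand}
\G(\Phi\tilde O^T;x,y)=\G(\Phi;x',y')-\D_p
+2\langle\Phi^Tx'-y',\tilde O^T\zeta\rangle+2\langle\Phi^Tx'',\tilde O^T\zeta\rangle .
\end{equation}

Both inner products involve only times before $t_p$. There $x'$ has rank at most $k$, so Lemma \ref{lem:cons} gives $\int_0^{t_p}|(I-P_F)x'|^2\le k\theta$. Since $\Phi^T-\Phi_0^T=\Phi^T(I-P_F)$, estimate \eqref{eq:close} yields
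\[
\int_0^{t_p}|\Phi^Tx'-y'|^2\le2\|\rho\|_2^2+O(N\theta).
\]
The third term of \eqref{eq:expand} is therefore at least $-\|\rho\|_2^2-2\D_p-O(N\theta)$.

For the fourth term, write $\tilde O^T\zeta=(O^T\zeta,\ \chi O_\perp^T\zeta)$. The first $k$ coordinates contribute at most $2(\|C''\|_{(k)}\D_p)^{1/2}\le a+\D_p$ in absolute value. The contribution of the other coordinates is odd in $\chi$ and has mean zero.

Now combine Lemma \ref{lem:cont}, estimate \eqref{eq:gain}, Theorem \ref{thm:ladder} and Lemma \ref{lem:align}:
\begin{equation}\label{eq:almost}
\tr C-\E[\err\mid\xi]\ge\tr A+c_0\min\{ba,\ \Ex_R(a/K)\}-2^{-L}\tr R-O(a+N\theta).
\end{equation}

It remains to compare $A$ and $R$ with $C$. By \eqref{eq:cons}, $C\preceq A+R+C''$. Since $\|R\|_{(k)}\le k\theta=a$, relation \eqref{eq:old} shows that
\[
\gamma:=\tr A-\|C\|_{(k)}+2a\ge0 .
\]
Likewise $\|C\|_{(k)}+S=\|C\|_{(K)}\le\tr A+\|R\|_{(K)}+2a$. Hence
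\[
\Ex_R(a/K)\ge\|R\|_{(K)}-a\ge S-\gamma-a .
\]
Also $ba\ge S$. The first two terms on the right of \eqref{eq:almost} therefore sum to at least
\[
\|C\|_{(k)}+\gamma-2a+c_0(S-\gamma-a)\ \ge\ \|C\|_{(k)}+c_0S-3a .
\]
Finally, $\tr R=\tr C'+N\sigma-\tr A\le\OPT_k+2a+N\sigma$. Substituting these bounds into \eqref{eq:almost} proves the lemma.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[Online PCA in Logarithmic Dimension]\label{thm:upper}
For all integers $k,L\ge1$ there is a randomized online encoder of dimension $O(kL)$ such that, on every input,
\[
\E\,\err\le(1+2^{-L})\,\OPT_k-2^{-13}\sum_{k<j\le2k}\lambda_j(C).
\]
\end{theorem}

\begin{proof}
If $K+m>d$, output the data themselves, which has zero error. Otherwise use the encoder above. We may assume that the input has rank greater than $k$, so $S=S(T)>0$.

The last level $a$ is the largest level not exceeding $S$. It therefore has density $1/(a\ln b)$ on $(S/b,S]$. With $\theta=a/k$, this gives
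\[
\E a\le\frac S{\ln b},\qquad
\E\big[\theta\,\mathbf 1\{\theta<2\lambda\}\big]\le\frac{2\lambda}{\ln b}\quad\text{for every }\lambda\ge0 .
\]
Multiply the first inequality of \eqref{eq:N} by $\theta$ and take expectations to obtain $\E[N\theta]\le324\,S/\ln b$. Lemma \ref{lem:last} now gives
\[
\E\,\err\le(1+2^{-L})\OPT_k-c_0S+O(S/\ln b).
\]
The implied constant does not depend on $b$. Choose $b$ so large that the last term is at most $c_0S/2$. Then $\ell=O(kL)$, and the theorem follows from $S\ge\sum_{k<j\le2k}\lambda_j(C)$.
\end{proof}

\begin{corollary}[The Upper Bound in Theorem \ref{thm:main}]
Dimension $O(k\log(2/\varepsilon))$ suffices for $\E\,\err\le(1+\varepsilon)\OPT_k$. Dimension $O(k\log(2d/k))$ suffices for $\E\,\err\le\OPT_k$.
\end{corollary}

\begin{proof}
For the first claim, take the least $L\ge1$ with $2^{-L}\le\varepsilon$. For the second, use $\sum_{k<j\le2k}\lambda_j(C)\ge(k/d)\OPT_k$ and take the least $L$ with $2^{-L}\le2^{-13}k/d$.
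\end{proof}

\section{The Limits of Online Encoding: Matching Lower Bounds}

We now show that the logarithm of Section 6 cannot be removed, and that the randomness is needed. Both results concern the weaker additive guarantee of \cite{BGKL}. They use unit vectors, and they hold even if $n=\tr C$ is announced in advance.

\subsection{Randomized Encoders}

\begin{theorem}[The Logarithmic Lower Bound]\label{thm:lower}
Suppose $\mu=\min\{1/\varepsilon,d/k\}\ge16$. If an online encoder satisfies $\E\,\err\le\OPT_k+\varepsilon\tr C$ on all inputs in $\R^d$, then
\[
\ell\ge\frac k{24}\Big\lfloor\frac12\log_2\mu\Big\rfloor .
\]
\end{theorem}

\begin{proof}
Put $h=\lfloor\frac12\log_2\mu\rfloor$ and $n=kh2^h$. Then $n\le d$ and $\varepsilon n\le kh/4$. Start with the first standard basis vector. At each later step, repeat the previous vector with probability $1/2$, and otherwise move to the next unused basis vector.

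Split the sequence into $k$ groups, each made of $2^h$ blocks of length $h$. The blocks are constant independently, each with probability $2^{1-h}$. So a group contains a constant block with probability at least $1-e^{-2}>1/2$. Choosing one such block from each group that has one shows that $\E\|C\|_{(k)}\ge kh/2$.

Let $y_{ij}$ be the output on the $j$th copy of the $i$th basis vector, or zero if there is no such copy. Put $v_{ij}^2=\E|y_{ij}|^2$, which is finite because $\E\,\err$ is finite. Given everything up to the output $y_{ij}$, copy $j'\ge j$ occurs with probability at most $2^{-(j'-j)}$. Cauchy--Schwarz therefore gives
\[
\E\langle y_{ij},y_{ij'}\rangle\le2^{-|j-j'|/2}v_{ij}v_{ij'} .
\]
The $i$th row of $B=\sum_tx_ty_t^T$ is $\sum_jy_{ij}^T$, and $\sum_{q\in\mathbb Z}2^{-|q|/2}<6$. Hence $\E\|B\|_F^2\le6\,\E\sum_t|y_t|^2$.

Since $\rank B\le\ell$, we have $2\|B\|_*\le6\ell+\|B\|_F^2/6$. By \eqref{eq:err}, $\E[\tr C-\err]\le6\ell$. The assumed guarantee makes this quantity at least $kh/2-\varepsilon n\ge kh/4$.
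\end{proof}

Relative error implies additive error, since $\OPT_k\le\tr C$. It also forces zero error on inputs of rank $k$, so $\ell^*\ge k$, which covers the case $\mu<16$. This completes the proof of Theorem \ref{thm:main}.

\subsection{Deterministic Encoders}

\begin{theorem}[Randomness Is Necessary]\label{thm:det}
Let $0<\varepsilon<1$ and $d\ge k/\varepsilon$. If a deterministic online encoder satisfies $\err\le\OPT_k+\varepsilon\tr C$ on all inputs in $\R^d$, then $\ell\ge k/\varepsilon-1$.
\end{theorem}

\begin{proof}
We may assume $\ell<d$. Work in a subspace of dimension $d'=\max\{\ell+1,k\}$. Put $B_t=\sum_{i\le t}x_iy_i^T$, and let $x_t$ be a unit vector in the subspace orthogonal to the columns of $B_{t-1}$. Because the encoder is deterministic, this defines a fixed input.

By orthogonality $\|B_n\|_F^2=\sum_t|y_t|^2$. So \eqref{eq:err} gives
\[
\tr C-\err\le2\sqrt\ell\,\|B_n\|_F-\|B_n\|_F^2\le\ell .
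\]
On the other hand $\|C\|_{(k)}\ge kn/d'$. Hence $n(k/d'-\varepsilon)\le\ell$ for every $n$. It follows that $d'\ge k/\varepsilon>k$, and so $\ell+1\ge k/\varepsilon$.
\end{proof}

\section{Future Directions: Determinism and Computation}

Theorem \ref{thm:main} determines the dimension of randomized online PCA up to an absolute constant. Two neighbouring questions remain.

\begin{openquestion}[The Deterministic Dimension]
For additive error, Theorem \ref{thm:det} and \cite{BGKL} leave a gap between $k/\varepsilon$ and $k/\varepsilon^2$. Can a deterministic encoder achieve relative error $1+\varepsilon$ with $O(k/\varepsilon)$ coordinates?
\end{openquestion}

\begin{openquestion}[Time and Memory]
Our encoder stores $d\times d$ matrices and integrates differential equations. Can the optimal dimension be attained, with a moderate constant, using $d\cdot\mathrm{poly}(k,\log(1/\varepsilon))$ words of memory and operations per vector?
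\end{openquestion}

\end{document}
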